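# Globally Minimum Radiative Heat and Propellant Aerocapture at a Nonrotating Planet, Under Explicit Conditions on the Target Apoapsis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zucchelli and Mooij argued that a lift up-lift down aerocapture minimizes radiative heat load. Their argument neglects gravity along the flight path and differences in exit speed, and it needs a separable heat flux. This paper proves global optimality without these simplifications, for a spherical, nonrotating planet and constant aerodynamic coefficients. It is assumed that the entry lies in the corridor, that the target apoapsis is several scale heights above the atmospheric interface, and that lift at the interface is below an explicit bound. One single-switch trajectory is then the highest at every energy. It minimizes the circularization $\Delta V$, the peak loads, and the heat load of every flux that grows at least linearly in density and cubically in speed. It remains the exact minimizer when a sufficiently small convective flux is added to a positive flux of this kind. With a bounded bank rate, one rotation at the maximum rate is globally optimal for $\Delta V$, peak loads, and radiative heat load, provided that the part of the rotation beyond 90° satisfies an explicit shortness condition.

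## Nomenclature

| Symbol | Meaning |
|---|---|
| $b$ | inverse of the local density scale height, 1/m |
| $E$, $s$ | specific orbital energy and dissipated specific energy, J/kg |
| $f$, $Q$ | heat flux, W/m², and heat load, J/m² |
| $H$, $H/\vartheta$ | upper and lower bounds on the scale height, m |
| $R$, $r_e$, $r_a$ | radii of the surface, the interface, and the target apoapsis, m |
| $r$, $V$, $\gamma$ | radius, m; speed, m/s; flight-path angle, rad |
| $u$ | vertical lift-to-drag ratio |
| $\kappa$ | drag acceleration divided by $V^2$, 1/m |
| $\mu$, $\rho$ | gravitational parameter, m³/s²; density, kg/m³ |
| $\sigma$, $\omega$ | bank angle, rad; bank rate limit, rad/s |
| $\tau$ | switching time, s |
| $(x)^+$ | $\max(x,0)$ |
| $\star$ | optimal trajectory (superscript) |

## I. Introduction

An aerocapture vehicle enters orbit by dissipating energy in one atmospheric pass. The mass this saves depends on the propellant needed after exit and on the heat absorbed by the shield, and both depend on the bank angle history.

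Miele, Wang, and Deaton [1] studied optimal aeroassisted trajectories numerically. Lu et al. [2] used the minimum principle to exclude singular arcs from the minimum $\Delta V$ problem, and built a guidance on the lift up-lift down profile. Sonandres, Palazzo, and How [3] extended the analysis to angle-of-attack modulation, with a bound on the number of switches that is assumed and checked numerically. Han et al. [4] computed constrained trajectories by sequential convex programming. These works rest on necessary conditions or on local numerical optimization.

For convective heat load, Sigal and Guelman [5] found the opposite sequence, lift down-lift up. Zucchelli and Mooij [6] considered all separable fluxes $f_\rho(\rho)f_V(V)$. They concluded that up-down is optimal when $f_\rho$ is superlinear, as in radiative heating, and that down-up is optimal when it is sublinear. Their key idea, which this paper adopts, is that up-down flight keeps the vehicle as high as possible throughout the deceleration.

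Their argument assumes that drag dominates the tangential component of gravity, which fails near entry and exit. It also treats the exit speed as independent of the control, although $\Delta V$ is determined by that dependence. Fluxes that are nonseparable or linear in density are listed as unresolved. Their guidance, OAK, plans a rotation at finite rate, but the optimality argument concerns an instantaneous switch.

This paper works with the exact equations for a spherical, nonrotating planet and constant aerodynamic coefficients. Under conditions (A1)–(A3) of Sec. II, on the target, the interface, and the entry corridor, it contributes the following:

- A proof that an up-down trajectory to the target exists and is the highest at every energy, among all measurable controls that do not overshoot. It globally minimizes $\Delta V$, peak loads, and the heat load of a class of fluxes that includes nonseparable ones and ones linear in density.
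- A proof that the same trajectory is exactly optimal when a small convective flux is added, and for slightly sublinear fluxes. The sublinear rule of Ref. [6] therefore does not hold in general for the exact equations.
- A proof that the constant-rate rotation is globally optimal under a bank rate limit, given one further condition, (A4).

Section II states the problem. Sections III and IV give the theorems for unbounded and bounded bank rate. Section V examines the assumptions, and Sec. VI concludes. The Appendix contains the altitude comparison on which the theorems rest.

## II. Aerocapture Flight Dynamics

Let $\kappa=\rho SC_D/(2m)$ and $u=(C_L/C_D)\cos\sigma$. The mass $m$, the area $S$, and the coefficients $C_L,C_D$ are positive constants. The longitudinal motion is independent of the lateral motion and obeys

$$
\dot r=V\sin\gamma,\qquad \dot V=-\kappa V^2-\frac{\mu}{r^2}\sin\gamma,\qquad \dot\gamma=\kappa Vu+\Big(\frac Vr-\frac{\mu}{r^2V}\Big)\cos\gamma. \tag{1}
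$$

The density is a positive Lipschitz function of $r$. For some $H>0$ and $\vartheta\ge1$, it satisfies

$$
\frac1H\le b(r):=-\frac{d\ln\rho}{dr}\le\frac{\vartheta}{H}\qquad\text{a.e. on }[R,r_e].
$$

The bank angle is any measurable function with values in $[\sigma_0,\sigma_d]$, where $0\le\sigma_0\le\pi/2$ and $\sigma_0<\sigma_d\le\pi$. Lift up, $\sigma_0$, gives $u=u_+\ge0$. Lift down, $\sigma_d$, gives $u=u_-$.

The entry state $(r_e,V_0,\gamma_0)$ is fixed, with $\gamma_0<0$. A *pass* is a solution from this state on a finite interval $[0,t_f]$ such that $V>0$, $|\gamma|<\pi/2$, $R<r<r_e$ on $(0,t_f)$, and $r(t_f)=r_e$. It may climb and descend any number of times.

A pass *reaches*, *hits*, or *overshoots* the target $r_a>r_e$ if its exit apoapsis is $\ge r_a$, $=r_a$, or $>r_a$, respectively. An unbound orbit has infinite apoapsis. A pass is *admissible* if it does not overshoot. The assumptions are:

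**(A1)** $R\,(1-r_e/r_a)\ge2(1+\vartheta)H$.

**(A2)** $-2u_-\,\kappa(r_e)\,r_e<1-r_e/r_a$.

**(A3)** Constant lift up gives a pass, of duration $t_+$, that reaches the target, and some admissible pass exists.

For a thin exponential atmosphere, (A1) places the target at least about four scale heights above the interface. Condition (A2) says that downward lift is weak at the interface. Condition (A3) says that the entry lies in the corridor.

As is customary in entry guidance, energy serves as the independent variable. Let $E=V^2/2-\mu/r$ and $s=E(0)-E$, so that $\dot s=\kappa V^3>0$. Define

$$
w(s,r)=V(s,r)^2=2\Big(E(0)-s+\frac\mu r\Big),\qquad j=\frac{\mu}{r^2w},\qquad N=\frac1r-j.
$$

With a prime for $d/ds$, Eq. (1) is equivalent to

$$
r'=\frac{\sin\gamma}{\kappa w},\qquad \gamma'=F(s,r,\gamma,u):=\frac{\kappa u+N\cos\gamma}{\kappa w}. \tag{2}
$$

Derivatives in $r$ are taken at fixed $s$. In particular,

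$$
\partial_rw=-2jw,\qquad \partial_r\ln(rV)=N,\qquad \partial_rN+2jN=-(2j-1/r)^2. \tag{3}
$$

Let $s_f$ be the value of $s$ at exit. For a pass that hits the target, the circularization burn is

$$
\Delta V=\sqrt{\mu/r_a}-\sqrt{w(s_f,r_a)}, \tag{4}
$$

which is strictly increasing in $s_f$.

## III. Minimum Radiative Heat Load Aerocapture

For a continuous flux $f(r,V)\ge0$, the heat load is exactly

$$
Q=\int_0^{t_f}f\,dt=\int_0^{s_f}\phi(s,r(s))\,ds,\qquad \phi=\frac{f}{\kappa V^3}. \tag{5}
$$

The flux is of *radiative type* if $\phi(s,r)$ is nonincreasing in $r$. This holds whenever $f=f(\rho,V)$ and $f/(\rho V^3)$ is nondecreasing in both arguments.

For a positive, differentiable flux, introduce the local exponents $m_\rho=\partial\ln f/\partial\ln\rho$ and $n_V=\partial\ln f/\partial\ln V$. The flux is of radiative type exactly when

$$
(m_\rho-1)\,b+(n_V-3)\,j\ge0. \tag{6}
$$

Both exponents may vary with $\rho$ and $V$.

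For $\tau\in[0,t_+]$, let $X_\tau$ be the trajectory that flies lift up before time $\tau$ and lift down from then on.

**Theorem 1.** *Assume (A1)–(A3). There is a largest $\tau^\star\in[0,t_+]$ for which $X_\tau$ is a pass that hits the target. Let $X^\star=X_{\tau^\star}$, with radius $r^\star(s)$ and total dissipated energy $s^\star$. Every other admissible pass satisfies*

$$
s_f>s^\star,\qquad r(s)\le r^\star(s)\quad\text{for }0\le s\le s^\star. \tag{7}
$$

*Consequently:*

*(a) For every flux of radiative type, $X^\star$ minimizes $Q$ among admissible passes. It is the only minimizer if $f>0$.*

*(b) $X^\star$ is the only minimizer of $\Delta V$ among passes that hit the target.*

*(c) Among admissible passes, $X^\star$ minimizes the peak of every continuous function that is nondecreasing in $\rho$ and $V$.*

*Proof.* The existence of $\tau^\star$ and Eq. (7) are proved in Appendix C. By Eq. (5),

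$$
Q-Q^\star=\int_0^{s^\star}\big[\phi(s,r)-\phi(s,r^\star)\big]ds+\int_{s^\star}^{s_f}\phi(s,r)\,ds. \tag{8}
$$

Both terms are nonnegative, and the second is positive if $f>0$. This proves (a). Equation (4) gives (b). At equal energy, the lower trajectory has the larger density and the larger speed, which gives (c). ∎

By (c), if any admissible pass respects given limits on such quantities, for example dynamic pressure and load factor, then $X^\star$ respects them too.

Convective fluxes such as $\sqrt\rho\,V^3$ are not of radiative type. However, a pass cannot fly below $X^\star$ without dissipating a proportional amount of additional energy. This makes the optimum insensitive to small changes in the flux.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Let $f>0$ be of radiative type, and let $f_c(r,V)\ge0$ be locally Lipschitz. There is $\chi_0>0$ such that, for $0\le\chi\le\chi_0$, $X^\star$ is the only admissible minimizer of $\int(f+\chi f_c)\,dt$.*

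*(b) For each $n_V\ge3$ there is $m_0<1$ such that, for all $m_\rho>m_0$, $X^\star$ is the only admissible minimizer of $\int\rho^{m_\rho}V^{n_V}dt$.*

*Proof.* Appendix D provides constants $C,\varepsilon_0>0$ such that $w>0$ on $K=[0,s^\star+\varepsilon_0]\times[R,r_e]$ and every admissible pass satisfies

$$
\max_{[0,s^\star]}(r^\star-r)\le C\min(s_f-s^\star,\varepsilon_0). \tag{9}
$$

Suppose that on $K$ one has $\phi\ge\phi_0>0$ and $\phi(s,r_2)-\phi(s,r_1)\le L(r_2-r_1)$ for $r_1\le r_2$, with $L\ge0$. Then Eqs. (8) and (9) give

$$
Q-Q^\star\ge(\phi_0-LCs^\star)\min(s_f-s^\star,\varepsilon_0).
$$

In (a), $L=O(\chi)$. In (b), $L=O(1-m_\rho)$ as $m_\rho\uparrow1$, and the case $m_\rho\ge1$ is covered by Theorem 1. In both limits $\phi_0$ stays bounded away from zero, so the first factor becomes positive. ∎

The thresholds $\chi_0$ and $m_0$ depend on the mission and are not evaluated here. Table 1 compares these results with those of Ref. [6].

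**Table 1. Optimal lift sequences.**

| Flux | Ref. [6], approximate model | Eq. (1), under (A1)–(A3) |
|---|---|---|
| separable, superlinear in $\rho$ | up-down | up-down if Eq. (6) holds |
| linear in $\rho$ | unresolved | up-down if $n_V\ge3$ |
| nonseparable | unresolved | up-down if Eq. (6) holds |
| radiative plus convective | unresolved | up-down if the convective part is small enough |
| $\rho^{m_\rho}V^{n_V}$, $m_0<m_\rho<1$, $n_V\ge3$ | down-up | up-down |

## IV. Optimal Aerocapture with a Bank Rate Constraint

Now restrict all passes to Lipschitz bank histories with $\sigma(0)=\sigma_0$ and $|\dot\sigma|\le\omega$. Redefine $X_\tau$ by

$$
\sigma_\tau(t)=\min\{\sigma_d,\ \sigma_0+\omega\,(t-\tau)^+\}. \tag{10}
$$

This is the form of the profile planned by the OAK1 guidance of Ref. [6].

The *negative-lift arc* of a pass $X_\tau$ is the part of its rotation on which $\sigma_\tau>\pi/2$. On this arc, define:

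- $A$, the infimum of the drag acceleration $\kappa w$;
- $\ell$, the dissipated energy divided by $A$, which is close to the length of the arc when the arc is short;
- $\bar\kappa$, the supremum of $\kappa$, and $V_{\min}$, the infimum of $V$;
- $\gamma_1$, the flight-path angle at the start of the arc;
- $J=\max\{1/R,\ \mu/(R^2V_{\min}^2)\}$.

**(A4)** For every $X_\tau$ that is a pass reaching the target and has a nonempty negative-lift arc,

$$
e^{(2\bar\kappa+J)\ell}\left[\frac{\ell\,(\tan\gamma_1)^+}{H}+J\ell^2\Big(\frac\vartheta H+4J+2|u_-|\bar\kappa\Big)\right]<1. \tag{11}
$$

This condition involves only the one-parameter family (10) and places no restriction on competing passes. It is void if $\sigma_d\le\pi/2$. It also holds for all sufficiently large $\omega$. Indeed, every rotation starts on the compact lift up pass and lasts at most $\pi/\omega$, so $\ell\to0$ uniformly while the other quantities stay bounded.

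**Theorem 3.** *Assume (A1)–(A4), with (A3) understood for rate-limited passes. Then all conclusions of Theorem 1 hold among rate-limited passes, with $X_\tau$ given by Eq. (10).*

*Proof.* Appendix C proves the existence of $\tau^\star$ and Eq. (7) in this case too. Statements (a)–(c) follow as before. ∎

## V. Range of Validity

### A. Earth Missions

Take $R=6378$ km and, as in the simulations of Ref. [6], an interface altitude of 121.9 km and a target altitude of 200 km. The left side of (A1) is 75.7 km. For any atmosphere whose scale height stays between 5 and 11 km, the right side is 70.4 km, so (A1) holds.

With $\rho(r_e)\le2\times10^{-8}$ kg/m³ and $|u_-|\le1$, condition (A2) holds for every ballistic coefficient $m/(SC_D)$ above 11 kg/m². Raising the target relaxes both conditions. For such an atmosphere and vehicle, Theorem 1 therefore covers every entry speed and angle satisfying (A3), including those with subcircular exit.

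For (A4), take $\omega=15$°/s and $\sigma_d=120$°, so that the negative-lift arc lasts at most 2 s. Suppose that on this arc

$$
7\le V\le16.1\ \text{km/s},\qquad |\gamma|\le10^\circ,\qquad \gamma_1\le5^\circ,\qquad \kappa\le0.002\ \text{km}^{-1}.
$$

Then $J\le2\times10^{-4}$ km⁻¹, the arc is at most 32.2 km long, and $\ln(\kappa w)$ changes by less than 0.039 per km flown. Hence $\ell\le(e^{0.039\times32.2}-1)/0.039<65$ km, and the left side of Eq. (11) is below 0.91. Thus (A4) holds whenever these arcs stay in the stated envelope.

### B. Condition (A1) Cannot Be Omitted

The following example has an elliptic entry orbit and an unbounded bank rate. Take $\mu=r_e=1$, $R=1/2$, $u\in[-1,1]$, and $\kappa=\varepsilon^2e^{1-r}$, with $\varepsilon$ small. Let the entry orbit have semimajor axis $1-\varepsilon/2$ and apoapsis $1+\varepsilon/2$. The lift up trajectory is

$$
r=1-\varepsilon\big[\tfrac12+\cos(t-2\pi/3)\big]+O(\varepsilon^2),
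$$

with an error of the same order in $\dot r$. It is a pass of duration $4\pi/3+O(\varepsilon)$. Choose its exit apoapsis, $1+\varepsilon/2+O(\varepsilon^2)$, as the target. Then (A2) and (A3) hold, and $X^\star$ is the lift up pass.

Suppose that it minimized $s_f$ among passes hitting the target. This is a time-optimal problem for Eq. (2) with a moving endpoint. The maximum principle [7] would give a nonzero solution $\lambda=(\lambda_r,\lambda_\gamma)$ of the adjoint equations with $\lambda_\gamma\ge0$ throughout. By Eqs. (2) and (3), those equations read, in the time variable,

$$
\dot\lambda_r=\lambda_\gamma+O(\varepsilon)|\lambda|,\qquad \dot\lambda_\gamma=-\lambda_r+O(\varepsilon)|\lambda|.
$$

Since $4\pi/3>\pi$, $\lambda_\gamma$ takes both signs when $\varepsilon$ is small, a contradiction. So $X^\star$ minimizes neither $\Delta V$ nor $\int\rho V^3dt$. A decreasing density is therefore not enough to replace (A1) in Theorem 1. The constant in (A1) is not claimed to be sharp.

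## VI. Conclusions

Under (A1)–(A3), the latest-switching up-down trajectory that hits the target is the highest admissible trajectory at every energy, and it dissipates the least energy. It is therefore globally optimal for propellant, peak loads, and every heat flux of radiative type, with no approximation of Eq. (1). For a positive flux, it stays optimal when a sufficiently small convective flux is added. With a bank rate limit and (A4), Theorem 1 holds with the switch replaced by one rotation at the maximum rate. Planetary rotation, angular acceleration limits, and heating dominated by convection are not covered.

## Appendix

The bounded and unbounded rate cases are treated together, and (A4) is assumed in the former. Part A derives two properties of the trajectories $X_\tau$. Part B uses them in a comparison argument of the classical Müller–Kamke type [8]. Part C lowers $\tau$ until the target is hit, adapting the sliding method for elliptic equations [9]. Part D proves Eq. (9).

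Quantities along $X_\tau$ carry the subscript $\tau$. Its switch or rotation begins at $s=s_{\rm sw}$, and it exits at $s=s_\tau$.

### A. Properties of the Up-Down Family

For $r_b\ge r_e$, define

$$
c_b(s,r)=\frac{r_bV(s,r_b)}{rV(s,r)},\qquad Y(s,r)=\frac{1}{rV(s,r)}\int_r^{r_e}\kappa(\xi)\,\xi\,V(s,\xi)\,d\xi.
$$

Write $c_a$ and $c_e$ for the cases $r_b=r_a$ and $r_b=r_e$. Energy and angular momentum are conserved after exit. Hence a pass reaches the target exactly when $w(s_f,r_a)>0$ and $\cos\gamma\le c_a$ at exit, and equality means that it hits the target.

**Lemma 1.** *Along a pass $X_\tau$ that reaches the target, $w(s,r_a)>0$ and*

$$
c_e\cos\gamma_0+u_\tau Y\ \le\ \cos\gamma_\tau\ \le\ c_a+u_\tau Y. \tag{12}
$$

*Proof.* The first claim holds because $w$ decreases with $s$. Drop the subscript $\tau$ and set

$$
W=\theta c_b+uY-\cos\gamma,
$$

where $(\theta,r_b)$ is either $(\cos\gamma_0,r_e)$ or $(1,r_a)$. By Eqs. (2) and (3),

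$$
\partial_rc_b=-Nc_b,\qquad \partial_rY=-NY-\kappa,\qquad (\cos\gamma)'=-(\kappa u+N\cos\gamma)\,r'.
$$

Therefore

$$
W'=-Nr'W+u'Y+\theta\,\partial_sc_b+u\,\partial_sY.
$$

The control is nonincreasing, so $u'Y\le0$, and a jump of $u$ can only decrease $W$.

Let $k=1/w(s,r_b)-1/w(s,r)\ge0$. Since $\partial_s\ln V=-1/w$, one has $\partial_sc_b=-kc_b$ and $-kY\le\partial_sY\le0$. If $u\ge0$, the last two terms of $W'$ are nonpositive. If $u<0$, their sum is at most $-k(\theta c_b+uY)\le-kW$.

Thus $W'\le aW$ for a bounded function $a$, and $We^{-\int a}$ is nonincreasing. For the first choice of $(\theta,r_b)$, $W=0$ at entry, so $W\le0$ throughout. For the second, $W\ge0$ at exit, so $W\ge0$ throughout. ∎

At subcircular speed, $F$ need not increase with $r$, which obstructs a direct comparison in the variables $(r,\gamma)$. The remedy is to replace $\gamma$ by

$$
p=e^{\beta r}\sin\gamma,\qquad \beta=\frac1{2H}.
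$$

Equation (2) becomes

$$
r'=\frac{p\,e^{-\beta r}}{\kappa w},\qquad p'=P(s,r,p,u):=\frac{e^{\beta r}}{\kappa w}\big(\kappa u\cos\gamma+N\cos^2\gamma+\beta\sin^2\gamma\big). \tag{13}
$$

**Lemma 2.** *Let $X_\tau$ be a pass that reaches the target. Fix $s$ with $u=u_\tau(s)\ge0$, and let $p=p_\tau(s)$. Then $\partial_rP(s,r,p,u)\ge0$ for almost every $r\in(R,r_\tau(s))$ with $|p|e^{-\beta r}<1$.*

*Proof.* Here $\sin\gamma=pe^{-\beta r}$, so $\partial_r\sin\gamma=-\beta\sin\gamma$. Differentiating Eq. (13) and using Eq. (3) gives

$$
\kappa we^{-\beta r}\,\partial_rP=\kappa u\Big(\frac{\beta}{\cos\gamma}+2j\cos\gamma\Big)+\beta\Big(b-\beta+\frac2r\Big)\sin^2\gamma-M\cos^2\gamma,
$$

where

$$
M=(2j-1/r)^2-(b+\beta)N=\frac1{r^2}-(4j+b+\beta)N.
$$

Since $b\ge2\beta$ and $u\ge0$, it follows that

$$
\kappa we^{-\beta r}\,\partial_rP\ \ge\ \frac{\sin^2\gamma+2H\kappa u}{4H^2}-(M)^+. \tag{14}
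$$

Put $h=r_a-r$ and $\Lambda=rh/r_a$. Then $\Lambda\le h$, and (A1) gives $\Lambda\ge2(1+\vartheta)H$. Define $Z=(r/r_a)(1-c_a^2)$. Direct substitution yields

$$
Z=\frac{2h}{r\,r_a}\cdot\frac{-E(r+r_a)-\mu}{w}=h\Lambda\Big(\frac1{r^2}-\frac{2N}{\Lambda}\Big). \tag{15}
$$

By Eq. (14), it suffices to prove

$$
4H^2(M)^+\ \le\ (Z)^+\ \le\ \sin^2\gamma+2H\kappa u. \tag{16}
$$

*First inequality.* Let $\nu=\Lambda(4j+b+\beta)/2$, which is at least 1. Then

$$
M=\frac1{r^2}-\frac{2\nu N}{\Lambda}\le\frac{\nu Z}{h\Lambda}\le\frac{\nu\,(Z)^+}{\Lambda^2}.
$$

Moreover, $0<w(s,r_a)=w\,(1-2j\Lambda)$, so $2j\Lambda<1$. Using $\vartheta\ge1$,

$$
\frac{\nu}{\Lambda^2}\le\frac1{\Lambda^2}+\frac{b+\beta}{2\Lambda}\le\frac1{4H^2}\left[\frac1{(1+\vartheta)^2}+\frac{2\vartheta+1}{2(1+\vartheta)}\right]\le\frac1{4H^2}.
$$

*Second inequality.* At $r=r_\tau$, Lemma 1 gives $\cos^2\gamma-c_a^2\le2(\cos\gamma-c_a)^+\le2uY$. Also $Y\le(r_a/r)\int_r^{r_e}\kappa\,d\xi\le(r_a/r)H\kappa$. The inequality therefore holds at $r_\tau$.

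To extend it to smaller $r$, multiply both sides by $e^{r/H}$. The right side becomes $p^2+2Hu\kappa e^{r/H}$, which is nonincreasing in $r$. The left side is nondecreasing in $r$. Indeed, by Eq. (15) it is a constant times a product of three nonnegative, nondecreasing factors:

- $e^{r/H}h/r$, whose logarithmic derivative is $1/H-1/\Lambda>0$;
- $1/w$;
- $(-E(r+r_a)-\mu)^+$, which vanishes identically unless $E<0$.

This proves Eq. (16). ∎

### B. Comparison with Another Pass

Let $X$ be a pass, and set

$$
\delta=r_\tau-r,\qquad \eta=p_\tau-p,\qquad \zeta=\gamma-\gamma_\tau.
$$

Let $s_{\rm dep}$ be the largest $s$ such that $u=u_+$ almost everywhere on $[0,s]$.

**Lemma 3.** *Suppose that $X$ and $X_\tau$ have the same state at $s_1$. For $s$ close to $s_1$ on either side, $\delta(s)$ is the integral of $u_\tau-u$ against a positive weight over the interval between $s_1$ and $s$. For $s>s_1$, the same is true of $\eta(s)$.*

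*Proof.* Near $s_1$, subtracting the two copies of Eq. (13) gives

$$
\delta'=a_{11}\delta+a_{12}\eta,\qquad \eta'=a_{21}\delta+a_{22}\eta+a_0(u_\tau-u).
$$

The coefficients are bounded, and $a_{12}$ and $a_0$ have positive lower bounds. For nearby arguments, the transition matrix $\Phi(s,\xi)$ has $\Phi_{22}>0$, and $\Phi_{12}$ has the sign of $s-\xi$. The claim follows by variation of constants. ∎

**Lemma 4.** *Let $X_\tau$ be a pass that reaches the target, and let $s_{\rm dep}<s_{\rm sw}$. Suppose that $u\le u_\tau$ almost everywhere on $[0,s_1]$, where $s_1\le\min(s_f,s_\tau)$ is no later than the switch or the end of the rotation. Then $\delta>0$ on $(s_{\rm dep},s_1]$. On this interval $\eta>0$ as well, up to the start of the negative-lift arc if there is one.*

*Proof.* *Nonnegative lift.* By Lemma 3, $\delta$ and $\eta$ are positive just after $s_{\rm dep}$. Suppose that one of them first vanishes at $s_2$, with $u_\tau\ge0$ before $s_2$.

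On $(s_{\rm dep},s_2)$, Eq. (13) gives $\delta'\ge-C\delta$ for some constant $C$. So $\delta(s_2)>0$, and hence $\eta(s_2)=0$. Just before $s_2$, it follows that $|p_\tau|e^{-\beta\xi}<1$ for all $\xi\in[r,r_\tau]$. Omitting the argument $s$,

$$
\begin{aligned}
\eta'={}&[P(r_\tau,p_\tau,u_\tau)-P(r,p_\tau,u_\tau)]+[P(r,p_\tau,u_\tau)-P(r,p,u_\tau)]\\
&+[P(r,p,u_\tau)-P(r,p,u)].
\end{aligned}
$$

The first bracket is nonnegative by Lemma 2, the second is at least $-C\eta$, and the third is nonnegative. Therefore $\eta(s_2)>0$, a contradiction.

*Negative lift.* This part is needed only for bounded rate. Let the negative-lift arc start at $s_0<s_1$, and define

$$
z=\int_r^{r_\tau}\kappa(\xi)\,w(s,\xi)\,d\xi,\qquad y=\frac{(\zeta)^+}{z}.
$$

At $s_0$, both $\delta$ and $\eta$ are positive by the first part, and

$$
z\ge AH(e^{2\beta\delta}-1)\ge2AH(e^{\beta\delta}-1).
$$

If $\zeta>0$ there, concavity of the cosine and $\eta>0$ give

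$$
\tfrac12\zeta\cos\gamma_1\le\sin\gamma-\sin\gamma_1\le(e^{\beta\delta}-1)\sin\gamma_1.
$$

In all cases, then, $y(s_0)\le(\tan\gamma_1)^+/(AH)$.

Now consider the arc for as long as $z>0$. At radii between $r$ and $r_\tau$,

$$
\kappa w\ge A,\qquad \frac1{\kappa w^2}\le\frac{\bar\kappa}{A^2},\qquad j\le J,\qquad |N|\le J,\qquad |2j-1/r|\le2J.
$$

By Eq. (3), at those radii and with $\gamma_\tau,u_\tau$ held fixed,

$$
-\frac{\partial_rF}{\kappa w}=\frac{2j\kappa|u_\tau|+[(2j-1/r)^2-bN]\cos\gamma_\tau}{(\kappa w)^2}\le q:=\frac{J}{A^2}\Big(\frac\vartheta H+4J+2|u_-|\bar\kappa\Big).
$$

Since $u\le u_\tau$ and $|\partial_\gamma F|\le J/A$, one obtains $\zeta'\le(J/A)|\zeta|+qz$. Also,

$$
z'=\sin\gamma_\tau-\sin\gamma-2\int_r^{r_\tau}\kappa\,d\xi\ \ge\ -\Big(y+\frac{2\bar\kappa}{A}\Big)z. \tag{17}
$$

Thus $y'\le y^2+\alpha y+q$ almost everywhere, with $\alpha=(2\bar\kappa+J)/A$. The arc has length $A\ell$ in $s$, so $\tilde y=e^{-\alpha(s-s_0)}y$ satisfies

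$$
\tilde y(s)\le B+e^{\alpha A\ell}\int_{s_0}^s\tilde y^2\,d\xi,\qquad B=y(s_0)+qA\ell.
$$

Condition (11) gives $e^{\alpha A\ell}BA\ell<1$. Hence $\tilde y\le B/(1-e^{\alpha A\ell}BA\ell)$, and $y$ is bounded. By Eq. (17), $z$ cannot vanish on $[s_0,s_1]$, so neither can $\delta$. ∎

Say that a pass $X_\tau$ *lies above* $X$ if $s_\tau\le s_f$ and $\delta\ge0$ on $[0,s_\tau]$.

**Lemma 5.** *Let $X_\tau$ be a pass that reaches the target and lies above an admissible pass $X\ne X_\tau$. Then $s_{\rm dep}<s_{\rm sw}$ and $\delta>0$ on $(s_{\rm dep},s_\tau]$. In particular, $s_f>s_\tau$.*

*Proof.* *The controls cross once.* Let $s_c$ be the first $s\ge s_{\rm sw}$ at which $\sigma_\tau\ge\sigma$, or $s_c=s_\tau$ if there is none. Then, almost everywhere,

$$
u\le u_\tau\ \text{ on }[0,s_c],\qquad u\ge u_\tau\ \text{ on }[s_c,s_\tau]. \tag{18}
$$

For unbounded rate this is immediate, with $s_c=s_{\rm sw}$. For bounded rate, $\kappa V^3$ decreases with $r$, so during the rotation

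$$
\sigma_\tau'=\frac{\omega}{(\kappa V^3)(s,r_\tau)}\ge\frac{\omega}{(\kappa V^3)(s,r)}\ge\sigma'.
$$

Hence $\sigma_\tau-\sigma$ is nonpositive before the rotation, nondecreasing during it, and nonnegative after it. This proves Eq. (18), and shows that $s_c$ is no later than the end of the rotation.

*The states agree everywhere or nowhere on $[s_c,s_\tau]$.* Near a point of agreement in this interval, Lemma 3 and Eq. (18) give $\delta\le0$. Therefore $\delta=0$ there, and the states agree by Eq. (2). The set of points of agreement is thus both open and closed in the interval.

*They agree nowhere.* If $s_{\rm dep}\ge s_{\rm sw}$, then $s_c=s_{\rm sw}$ and the states agree on $[0,s_c]$. This would force $X=X_\tau$. So $s_{\rm dep}<s_{\rm sw}$, and Lemma 4 gives $\delta>0$ on $(s_{\rm dep},s_c]$. The states thus differ at $s_c$, and hence at every point of $[s_c,s_\tau]$.

*There is no contact.* A zero of $\delta$ in $(s_c,s_\tau)$ would be a minimum. It would give $\delta'=0$ and hence equal states, which is excluded.

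If $\delta(s_\tau)=0$, both passes exit with the same energy, and $\delta\ge0$ implies $\gamma\ge\gamma_\tau\ge0$ at exit. On the other hand, $\cos\gamma\ge c_a\ge\cos\gamma_\tau$, because $X$ is admissible and $X_\tau$ reaches the target. The states would again be equal. ∎

### C. Existence of $\tau^\star$ and Proof of Eq. (7)

Fix an admissible pass $X$. Let $I$ be the set of $\tau\in[0,t_+]$ for which $X_\tau$ is a pass that reaches the target and lies above $X$.

*Step 1: $t_+\in I$.* This is clear if $X$ is the lift up pass. Otherwise, Lemma 4 gives $\delta\ge0$ until one of the two passes exits. So $X$ cannot exit first.

*Step 2: contacts with the interface are transversal.* Suppose that a solution has stayed in $r\le r_e$ and, at some time $t>0$, satisfies $r=r_e$, $|\gamma|<\pi/2$, and $\cos\gamma\le c_a$. Then $\gamma>0$ at that time.

To see this, note first that $\gamma\ge0$. If $\gamma=0$, then $Z\le0$, and Eq. (15) gives $N\ge(1-r_e/r_a)/(2r_e)$. By (A2), $\dot\gamma>0$ near $t$ for every control. Then $\gamma<0$ and $r>r_e$ just before $t$, a contradiction.

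Every pass that reaches the target therefore enters and exits transversally. By continuous dependence on $\tau$, the set of $\tau$ for which $X_\tau$ is an overshooting pass is open in $[0,t_+]$, and $s_\tau$ is continuous on it.

*Step 3: $I$ is closed.* Let $\tau_n\in I$ converge to $\tau$. Along $X_{\tau_n}$, one has $s\le s_f$, and the radius is at least the minimum radius of $X$, which exceeds $R$. The speeds are thus bounded above, and bounded below by the exit speed of $X$. Since $\dot s=\kappa V^3$, the flight times are bounded. They are also bounded away from zero, because $\gamma_0<0$.

The angles stay uniformly away from $\pm\pi/2$. While $u\ge0$, this follows from the left inequality in Eq. (12). On the remaining interval $u\le0$, so

$$
\frac{d}{dt}\operatorname{artanh}(\sin\gamma)=\frac{\dot\gamma}{\cos\gamma}\le VN\le C.
$$

Integrating forward from the start of that interval bounds $\operatorname{artanh}(\sin\gamma)$ above. Integrating backward from exit, where $\gamma\ge0$, bounds it below.

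Along a subsequence, the exit times converge to some $\bar t>0$, and the trajectories converge uniformly to $X_\tau$ on $[0,\bar t]$. The limit satisfies $R<r_\tau\le r_e$ and $|\gamma_\tau|<\pi/2$, and it ends at $r_e$. Since $Y=0$ at $r_e$, the right inequality in Eq. (12) gives $\cos\gamma_\tau\le c_a$ at every contact with the interface. By Step 2, there is no contact in $(0,\bar t)$.

So $X_\tau$ is a pass that reaches the target. The inequalities $s_\tau\le s_f$ and $\delta\ge0$ pass to the limit, and $\tau\in I$.

*Step 4: an overshooting $\tau\in I$ can be decreased.* Here $X\ne X_\tau$, so Lemma 5 applies. It gives $s_{\rm dep}<s_{\rm sw}$, and in particular $\tau>0$.

Choose $\bar s\in(s_{\rm dep},s_{\rm sw})$. For switching times close to $\tau$, the trajectory is unchanged on $[0,\bar s]$ and is still an overshooting pass. The strict inequalities $\delta>0$ on $[\bar s,s_\tau]$ and $s_\tau<s_f$ persist by continuity. These switching times therefore belong to $I$.

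*Step 5: conclusion.* By Steps 1 and 3, the connected component of $I$ containing $t_+$ is an interval $[\tau_1,t_+]$. By Step 4, $X_{\tau_1}$ hits the target.

Overshooting is an open condition, so there is a largest $\tau^\star\in[\tau_1,t_+]$ for which the target is hit. It is also the largest such time in $[0,t_+]$, and so it does not depend on $X$. Since $\tau^\star\in I$, the pass $X^\star$ lies above $X$. If $X\ne X^\star$, Lemma 5 gives $s_f>s^\star$. ∎

### D. Proof of Eq. (9)

Here the bank rate is unbounded and $\tau=\tau^\star$. Choose $\varepsilon_0>0$ with $w(s^\star+\varepsilon_0,r_a)>0$. The right sides of Eq. (2) are then bounded and Lipschitz for $(s,r)\in K$. Below, $C$ denotes constants independent of $X$.

By Step 2, $c_a(s^\star,r_e)<1$, and $c_a$ decreases with $s$. Hence $\gamma_a(s)=\arccos c_a(s,r_e)$ is Lipschitz on $[s^\star,s^\star+\varepsilon_0]$.

Let $X\ne X^\star$ be admissible, and put $\varepsilon=s_f-s^\star>0$. If $\varepsilon>\varepsilon_0$, Eq. (9) follows from $\delta\le r_e-R$. Otherwise, $X$ exits with $\gamma\le\gamma_a(s_f)$, while $X^\star$ exits with angle $\gamma_a(s^\star)$. Consequently,

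$$
\delta(s^\star)\le C\varepsilon,\qquad \zeta(s^\star)\le C\varepsilon.
$$

On the lift down arc, $u\ge u_\tau$. Wherever $\zeta>0$ on this arc, Eq. (2) gives $\zeta'\ge-C(\zeta+\delta)$ and $\delta'\le C\delta$. The ratio $v=(\zeta)^+/(\delta+\varepsilon)$ thus satisfies $v'\ge-C(1+v)$ and $v(s^\star)\le C$. Integrating backward shows that $v\le C$ on the whole arc. There, it follows that

$$
\delta'\ge-C\big(\delta+(\zeta)^+\big)\ge-C(\delta+\varepsilon).
$$

On the lift up arc, $\eta\ge0$ by Lemma 4, so Eq. (13) gives $\delta'\ge-C\delta$. Hence $(\delta+\varepsilon)e^{Cs}$ is nondecreasing on $[0,s^\star]$, and $\delta\le C\varepsilon$ throughout. ∎
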